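# Generation of All Polynomial Invariants of Regular Loops with Nested Linear Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial invariants of a program loop form an ideal, and a basis of this ideal is the strongest description of the loop by polynomial equations. Humenberger, Jaroschek and Kovács computed such a basis when the program variables are sums of hypergeometric sequences. Feng's algorithm for difference Galois groups covers holonomic sequences. We treat single-path loops without guards whose variables split into any number of blocks. Each block is updated by an affine map whose coefficients are rational functions of the loop counter and of the earlier blocks. The initial values may be algebraic or symbolic. We prove that the invariant ideal is computable if the loop is *regular*, meaning that no denominator vanishes and no update matrix is singular along its run. An algorithm without this condition would decide the Skolem problem. The main step is an algorithm for hypergeometric solutions over iterated Picard–Vessiot extensions.

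## 1 Introduction

### 1.1 Overview

Verifying a loop requires properties that hold after every iteration. Among these, polynomial equations have the advantage that finitely many of them imply all the others. It is easy to find the invariants up to a given degree. The difficulty is to know when the list is complete.

Humenberger, Jaroschek and Kovács [14] solve this problem for extended P-solvable loops, in which a variable may be multiplied by rational functions of the loop counter. In this paper, a block of variables may be multiplied by a matrix that depends rationally on *all earlier variables*. The variables then satisfy linear recurrences of any order, whose coefficients satisfy linear recurrences of any order, and so on to any depth. Our main result, Theorem 4.16, computes the invariant ideal of every such single-path loop whose run is regular.

Closed forms are not available in this setting. Instead, we describe the Zariski closure of the run by a tower of difference fields. To recognize such towers we need a degree bound for hypergeometric solutions, which we derive from two opposing estimates. The result is a decidability result: we give neither a complexity bound nor an implementation.

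Section 2 collects the algebraic background and fixes the programming model. Section 3 recalls extended P-solvable loops and shows a loop beyond their reach. Section 4 defines the new class and proves the main result. Section 5 lists open questions.

### 1.2 Related Work

The algebraic relations among C-finite sequences were computed by Kauers and Zimmermann [17] and used for P-solvable loops by Kovács [19]. The paper [14] adds hypergeometric sequences. Nested sums and products are covered by the theory of Karr [16] and Schneider [25]. Feng [10] computes Galois groups and maximal difference ideals for linear systems over $\overline{\mathbb Q}(x)$, which gives the relations among holonomic sequences. This is the closest earlier result, and it corresponds to a single block in our model. Over other base fields, Galois groups have been computed for equations of low order; see [8].

Abramov, Bronstein, Petkovšek and Schneider [1] find rational and hypergeometric solutions of recurrences whose coefficients are nested sums and products. Chen, Feng, Kauers and Li [6] give an incomplete summation method over fields generated by a holonomic sequence. For recurrences nested to any depth, a *given* identity can be tested [4]. We know of no published algorithm that finds all relations for recurrences of arbitrary order even at depth two.

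Multi-path programs, which we do not treat, are handled in [15] for extended P-solvable paths and in [13] for affine assignments. For general polynomial loops, invariants of bounded degree are computable [2], while computing the whole ideal is Skolem-hard [21].

Our proofs borrow several ideas.

- Shift equivalence of polynomials in holonomic sequences is decided in [6].
- Comparing lattices along an orbit of singularities goes back to van Hoeij [12].
- Deducing descent from bounded degree growth is a theme of Chatzidakis and Hrushovski [5].
- Lemma 4.9 uses the density argument of Bell, Ghioca and Tucker [3], and it uses vanishing theorems as Esnault and Viehweg do [9].
- Derivations commuting with the shift are the basis of the theory of Hardouin and Singer [11].

## 2 Preliminaries

### 2.1 Difference Fields

Let $\mathbb K$ be the algebraic closure of an explicitly given, finitely generated extension of $\mathbb Q$. Symbolic initial values are among its generators. Linear relations over $\mathbb Q$ and multiplicative relations among elements of $\mathbb K$ are computable [7].

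A *difference field* is a field $F\supseteq\mathbb K$ with a $\mathbb K$-automorphism $\sigma$. We write $\Delta=\sigma-1$ and call $\sigma(g)/g$ a *shift quotient*. The *constants* are the elements fixed by $\sigma$. If the constants are $\mathbb K$, the same holds for powers of $\sigma$ and for finite difference field extensions. An object fixed by some positive power of $\sigma$ is *periodic*. A *module* is a finite-dimensional $F$-space with a bijective semilinear map, also written $\sigma$.

Let $F$ have constants $\mathbb K$. A *Picard–Vessiot (PV) field* for $A\in\mathrm{GL}_d(F)$ is a difference field $\Omega=F(\Phi)$ with constants $\mathbb K$, where $\Phi$ is invertible and $\sigma\Phi=A\Phi$. We use the following facts [22, Ch. 1].

- A PV field exists after replacing $\sigma$ by a power.
- The ring $P=F[\Phi,1/\det\Phi]$ has no nonzero proper $\sigma$-ideal. Its spectrum is a torsor under the Galois group $G$, a linear algebraic group over $\mathbb K$.
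- The Galois correspondence holds, and $G$ is connected exactly when $F$ is algebraically closed in $\Omega$.
- For a representation $V$ of $G$, the submodules of $(P\otimes V)^G$ correspond to the subrepresentations of $V$.

Over a Laurent series field on which $\sigma$ is an isometry, every module is a direct sum of *pure* modules [18, §14.4]. On a pure module, $\|\sigma^kv\|$ equals $\rho^k\|v\|$ up to a bounded factor, for one number $\rho$. Its *slope* is $\log\rho$, which is read off from a Newton polygon. A module of slope zero has a $\sigma$-stable lattice.

### 2.2 Degrees

Let $L/F$ be finitely generated, with $F$ algebraically closed in $L$. Fix a smooth projective model $Z$ with a very ample divisor $H$. For $0\ne y\in L^d$, put
$$\operatorname{div}y=\min_i\operatorname{div}y_i,\qquad \deg_Fy=-\deg\operatorname{div}y .$$
This is the Weil height of $y$ as a projective point. For $f\in L$, put $\deg_Ff=\deg_F(1,f)$. Changing the model changes degrees by a bounded factor. We use effective algebraic geometry freely, including resolution of singularities. The constants in this subsection are computable.

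We write $\mathsf A(w)$ for the log discrepancy of a divisorial valuation $w$ over $Z$. Three standard facts are needed.

**(D1)** If $D$ is an effective divisor, then $(\deg D)H-D$ is base point free, as one sees from general projections. Hence the numerical class of $D$ has size $O(\deg D)$.

**(D2)** Effective divisors satisfy $w(D)\le\mathsf A(w)\deg D$ [20, §9.5]. For each $b$, one can compute a very ample $\mathcal M$ with the following property. For every effective $\mathbb Q$-divisor $D$ of degree at most $b$, there is $D'\in|\mathcal M|$ with
$$w(D')\ge w(D)-\mathsf A(w)\quad\text{for all }w.$$
Indeed, by (D1) and [20, Prop. 9.4.26], the multiplier ideal of $D$ becomes globally generated after a twist depending only on $b$. Multiples of $\mathcal M$ have the same property.

**(D3)** (Izumi's inequality.) Let $K=F(t)$ be algebraically closed in $L$. If two divisorial valuations $v,w$ of $L/F$ are scaled to have the same nontrivial restriction to $K$, then $|v(f)-w(f)|=O(\deg_Kf)$.

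To see (D3), take a model over $\mathbb P^1$ on which $v$ and $w$ are components of one fibre. Intersect $\operatorname{div}f$ with the curves cut out by $H$ on the components of that fibre. The horizontal part contributes $O(\deg_Kf)$. By Zariski's lemma, the kernel of the intersection matrix of the components is spanned by the whole fibre.

### 2.3 Programming Model

We consider loops

$$\textbf{while true do}\quad (n,v):=(n+1,\ f(n,v))\quad\textbf{end while}$$

where $v$ is a tuple of variables and $f$ is a tuple of rational functions over $\mathbb K$. Assignments are simultaneous, the counter $n$ starts at $0$, and the initial values lie in $\mathbb K$. As in [14], guards are ignored. The *invariant ideal* consists of all $p\in\mathbb K[n,v]$ that vanish at every state of the run.

## 3 Polynomial Invariants for Extended P-Solvable Loops

**Definition 3.1** ([14]). A loop is *extended P-solvable* if its variables are $\mathbb K(n)$-linear combinations of products of exponentials $\theta^n$ and integer powers of falling factorials $(n+\zeta)^{\underline n}$.

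The main result of [14] computes the invariant ideal of such a loop. Falling factorials whose parameters differ modulo $\mathbb Z$ are algebraically independent over the exponentials, so the problem reduces to elimination. This argument depends on having closed forms.

**Example 3.2.** Consider the loop with the simultaneous assignments
$$\begin{aligned}
(a,a')&:=(a',\,(n+1)a'+a), & (b,b')&:=(b',\,ab'+b),\\
(p,p')&:=(p',\,bp'+p), & (q,q')&:=(q',\,bq'+q),\\
e&:=-e, & s&:=s+e/(qq').
\end{aligned}$$
Initially $p=s=0$, and the other variables shown equal $1$. Three levels of second-order recurrences feed into each other. By induction,
$$e^2-1,\qquad p'q-pq'-e,\qquad qs-p$$
are invariants. Neither [14] nor [10] can decide whether they generate the invariant ideal.

## 4 Extension to Nested Linear Recurrences

### 4.1 Definition of Triangular Linear Loops

**Definition 4.1.** A loop is *triangular linear* if its variables split into blocks $v_1,\dots,v_\ell$ with assignments
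$$v_i:=A_i(n,v_1,\dots,v_{i-1})\,v_i+b_i(n,v_1,\dots,v_{i-1}),$$
where the entries of $A_i$ and $b_i$ are rational functions. It is *regular* if their denominators and all $\det A_i$ are nonzero at every state of the run.

The loop of Example 3.2 is regular, since its determinants are $\pm1$ and $q,q'\ge1$.

It is enough to have regularity from a known iteration on. One starts there and afterwards intersects with the ideals of the finitely many earlier states. Variables that are rational functions of the state can be added by elimination. In this sense the class contains all sequences of Definition 3.1 and all holonomic sequences. It also contains linear recurrences nested to any depth, provided their leading and trailing coefficients have no zeros.

### 4.2 Towers of Difference Fields

**Definition 4.2.** Let $F$ have constants $\mathbb K$. A *layer* over $F$ is an extension with constants $\mathbb K$ of one of the following kinds.

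- A *Π-layer* is $F(t)$, with $t$ transcendental and $\sigma t=at$ for some $a\in F^*$.
- A *Σ-layer* is $F(t)$, with $t$ transcendental and $\sigma t=t+b$ for some $b\in F$.
- A *flag layer* is the fixed field $\Omega^B$, where $\Omega$ is a PV field over $F$ with connected group $G$, and $B$ is a Borel subgroup.

A *tower* is a field given with a chain of layers starting at $\mathbb K$. Its *type* is $(r,n_1,\dots,n_r)$. Here $r$ is the number of flag layers, trivial ones being allowed, and $n_i$ is the number of Π- and Σ-layers directly preceding the $i$-th flag layer. Types are well-ordered lexicographically.

Each layer is the function field of a smooth projective $F$-variety $X$ on which $\sigma$ acts as a semilinear automorphism. This variety is $\mathbb P^1$ or $\operatorname{Spec}(P)/B$. The periodic closed points are $0$ and $\infty$ for a Π-layer, and only $\infty$ for a Σ-layer [16]. A flag layer has no nonempty proper periodic closed subset, because $P$ has no nonzero proper $\sigma$-ideal.

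For a flag layer we may take $G$ semisimple and adjoint. Then $X$ is a product of *simple factors*, one for each simple factor of $G$. We put $M=(P\otimes\operatorname{Lie}G)^G$. For a dominant character $\lambda$ of $B$, let $R_\lambda$ be the space of sections of the associated line bundle on $X$. By the Borel–Weil theorem, $R_\lambda$ is an irreducible module for every power of $\sigma$. Every effective divisor on $X$ has a multiple defined by an element of some $R_\lambda$.

**Lemma 4.3.** *Let $F$ be a tower.*

1. *Replacing $\sigma$ by a power, or $F$ by a finite difference field extension, gives a tower of the same type.*
2. *A PV field over $F$ is a tower. It consists of a finite extension of $F$, one flag layer, and then Π- and Σ-layers. For a first-order equation the flag layer can be omitted.*

*Proof.* (1) The claim on powers is clear. Let $L'$ be finite over a layer $E(X)$, and let $E'$ be the algebraic closure of $E$ in $L'$. By induction, $E'$ is a tower of the same type as $E$.

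The branch locus of $L'$ over $X\otimes E'$ is $\sigma$-invariant. Flag varieties and the affine line are geometrically simply connected, so $L'=E'(X)$ in the flag and Σ cases. In the Π case the covering is geometrically a Kummer covering, with one point above $0$ and one above $\infty$. Then $L'=E'(t')$ for a function $t'$ whose divisor is the difference of these points, and $\sigma t'/t'\in E'$.

(2) Replace $F$ by its algebraic closure in the PV field, so that the group is connected. A Borel subgroup has a normal series with quotients $\mathbb G_m$ and $\mathbb G_a$. Torsors under these groups are trivial, so the corresponding extensions are Π- and Σ-layers. ∎

We consider five problems in a tower $F$.

- **(Shift)** Given $f\notin\mathbb K$ and $g$, find the $j\in\mathbb Z$ with $\sigma^jf=g$, if there is one.
- **(Mult)** Given $f_1,\dots,f_l\in F^*$, find the lattice of all $e$ for which $\prod f_i^{e_i}$ is a shift quotient.
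- **(First)** Given $a\in F^*$ and $f_1,\dots,f_l$, find all $y\in F$ and $c_i\in\mathbb K$ with $\sigma y-ay=\sum c_if_i$.
- **(Rat)** Given $A\in\mathrm{GL}_d(F)$, find all $y\in F^d$ with $\sigma y=Ay$.
- **(Hyp)** Given $A\in\mathrm{GL}_d(F)$, find a finite set that contains, up to shift quotients, every $c\in F^*$ for which there is a $y$ with
$$\sigma y=cAy,\qquad 0\ne y\in F^d.\tag{1}$$

We call $F$ *effective* if (Rat) and (Hyp) can be solved in it. The field $\mathbb K$ is effective, and (First) reduces to (Rat).

Both (Rat) and (Hyp) extend to rectangular systems $A_1\sigma y=cA_0y$ with $A_0$ and $A_1$ injective. Start with $V=F^d$ and replace $V$ by $\{y\in V: A_0y\in A_1\sigma V\}$ until it stabilizes. All solutions lie in the final space, on which the system is square and invertible.

**Lemma 4.4.** *(Shift) is solvable in every tower. Let $F(X)$ be a layer over a tower, and let $D,D'$ be prime divisors on $X$ with $D$ not periodic. Then one can find the $j$ with $\sigma^jD=D'$, if there is one.*

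*Proof.* Assume (Shift) for $F$. We treat the divisors first.

For $X=\mathbb P^1$, let $D$ be defined by $t^m+p_{m-1}t^{m-1}+\dots+p_0$. Put $t_D=t+p_{m-1}/m$ in the Σ case and $t_D=t^m/p_0$ in the Π case. Then $\sigma^jD=D'$ implies $\sigma^jt_D=t_{D'}$. Let $f\in F$ be $\Delta t_D$ or $\sigma t_D/t_D$, respectively. If $f\notin\mathbb K$, then (Shift) leaves at most one candidate for $j$. Otherwise $j$ is determined by $jf=t_{D'}-t_D$ with $f\neq0$, or by $f^j=t_{D'}/t_D$ with $f$ not a root of unity.

For a flag layer, $D$ and $D'$ must have the same class. After passing to multiples, both are defined by elements of one $R_\lambda$. Let $s$ define $D$, and write
$$\sigma^ms=\sum_{i=1}^m a_i\sigma^{m-i}s,\qquad m=\dim R_\lambda\ge2 .$$
Since $R_\lambda$ is irreducible for all powers of $\sigma$, the indices $i$ with $a_i\ne0$ have greatest common divisor $1$. We use only these indices.

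Let $[i]=1+\sigma^{-1}+\dots+\sigma^{1-i}$, acting on $F^*$ as an exponent. Euclid's algorithm gives $q_i\in\mathbb Z[\sigma^{-1}]$ with $\sum q_i[i]=1$. Put $\alpha=\prod a_i^{q_i}$ and $a_i'=a_i/\alpha^{[i]}$. Replacing $s$ by $cs$ multiplies $a_i$ by $\gamma^{[i]}$ and $\alpha$ by $\gamma$, where $\gamma=\sigma^mc/\sigma^{m-1}c$. Hence the $a_i'$ depend only on $D$, and those of $\sigma^jD$ are $\sigma^ja_i'$.

If $\sigma^{m-1}\beta=1/\alpha$, then the iterates of $s$ under $\beta\sigma$ satisfy the recurrence with coefficients $a_i'$. If these were all constant, $\beta\sigma$ would have an eigenvector, contradicting irreducibility. So some $a_i'$ is not constant, and (Shift) leaves at most one candidate for $j$.

Finally, let $f\in F(X)\setminus F$. One of $f$, $f-1$, $f-2$ vanishes on a non-periodic prime divisor. Matching it with the zeros of $g$, $g-1$ or $g-2$ leaves finitely many candidates for $\sigma^jf=g$. ∎

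**Lemma 4.5.**

1. *(Mult) is solvable in every tower.*
2. *Solvability of (Rat) passes from a tower to a flag layer over it.*
3. *Solvability of (First) passes from a tower to a Π- or Σ-layer over it, and so does effectivity.*

*Proof.* (1) Suppose $\prod f_i^{e_i}=\sigma g/g$ in a layer $F(X)$. Consider the first and the last component of $\operatorname{div}g$ in a non-periodic orbit. This shows that all its components there lie between components of the $\operatorname{div}f_i$. By Lemma 4.4, $\operatorname{div}g$ is therefore supported on a computable finite set.

Let the $g_j$ be a basis, modulo $F^*$, of the functions with such divisors. The condition $\prod f_i^{e_i}\prod(\sigma g_j/g_j)^{e_j'}\in F$ is linear in $(e,e')$. On the resulting lattice, apply (Mult) in $F$.

(2) Along an orbit of prime divisors, the order of a solution $y$ is zero far out. It changes only at poles of $A$ or $A^{-1}$, and by bounded amounts. There are no periodic divisors, so $y$ lies in a computable finite-dimensional $F$-space. This gives a rectangular system over $F$.

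(3) These are known reductions. They require that shifts between irreducible polynomials can be computed, which is Lemma 4.4, and that (Mult) is solvable. Under these conditions, Karr [16] reduces (First) in $F(t)$ to (First) in $F$. Theorem 4(i) of [1] reduces (Hyp) in $F(t)$ to (Hyp) in $F$. Section 5 of [1] reduces (Rat) in $F(t)$ to (Rat) and (Hyp) in $F$. These results concern scalar equations, to which systems reduce by uncoupling. ∎

**Lemma 4.6.** *Over an effective tower $F$, one can enumerate all extensions consisting of a flag layer followed by Π- and Σ-layers.*

*Proof.* Enumerate the adjoint semisimple groups $G$ and the $G$-torsors over $F$ with an action of $\sigma$ commuting with $G$. A maximal $\sigma$-ideal determines a Galois group $G'\subseteq G$. We must decide whether $G'=G$.

Applying (Hyp) and (Rat) to exterior powers determines all submodules of any module. We test two conditions, both of which hold if $G'=G$.

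- The only submodules of $M$ are the sums of its simple ideals.
- For each simple factor $G_i$, one chosen module $R_\lambda$ belonging to $G_i$ is irreducible. We choose it with dimension above the Jordan constant of $\mathrm{GL}(\operatorname{Lie}G_i)$.

The first condition makes $\operatorname{Lie}G'$ an ideal. If this ideal misses $\operatorname{Lie}G_i$, then $G'$ has finite image in $G_i$, and the second condition fails by Jordan's theorem. So the two conditions together imply $G'=G$.

The equation $\sigma t=at$ defines a layer exactly when no positive power of $a$ is a shift quotient. The equation $\sigma t=t+b$ does so exactly when $b$ is not a difference [16]. Lemma 4.5 makes both tests available. ∎

What remains is (Hyp) in flag layers. For this we bound the degrees of the solutions of (1).

### 4.3 Degree Growth in Flag Layers

Let $E=F(Y)$ be a layer over a tower, and let $E(X)$ be a flag layer over $E$. We measure degrees on $Y$ with the anticanonical class $H_Y$, which $\sigma$ preserves. The matrix of $\sigma^k$ on any module over $E$ then has degree $O(k)$ over $F$. We say that a simple factor of $X$ *grows* if, on its module $M$, this degree is at least $ck$ for some $c>0$ and all large $k$.

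**Lemma 4.7.** *One can decide which simple factors of $X$ grow. The product of the others is $X_0\otimes E$ for a computable flag layer $F(X_0)$ over $F$. If $E$ is a flag layer, then $F(Y\times X_0)$ is a flag layer over $F$.*

*Proof.* Consider one simple factor. Its module $M$ is irreducible. Since $\sigma$ preserves the Killing form, the determinant of $\sigma^k$ has bounded degree. For almost all prime divisors $a$ of $Y$, a fixed basis of $M$ spans a self-dual lattice $\Lambda_a$, and $\sigma\Lambda_a=\Lambda_{\sigma a}$.

Take a non-periodic orbit that contains exceptions, and transport the lattices from its far past to its far future. If they differ from the lattices found there, then by self-duality the matrix of $\sigma^k$ has poles at $k-O(1)$ divisors. So the factor grows. It also grows if some slope at a periodic point is nonzero, because the slopes sum to zero. Both conditions are decidable, the first by Lemma 4.4.

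If neither holds, we obtain a $\sigma$-stable system of lattices at all prime divisors. It defines a reflexive sheaf $\mathcal E$ on $Y$ with an action of $\sigma$. We show that $M=M_0\otimes E$ for a module $M_0$ over $F$.

If $Y=\mathbb P^1$, the Harder–Narasimhan filtration of $\mathcal E$ is $\sigma$-stable and hence trivial. Thus $\mathcal E$ is a sum of copies of one $\mathcal O(m)$, and we take $M_0=H^0(\mathcal E(-m\cdot\infty))$.

If $Y$ is a flag variety, then $\mathcal E$ is self-dual. It is locally free, because its singular locus is invariant. Consider the $\mathbb P^1$-fibration of $Y$ attached to a simple root. The previous argument and self-duality show that $\mathcal E$ is trivial on the generic fibre. The fibres on which it is not trivial form a proper invariant closed set, so there are none.

Over $\overline F$, a Bott–Samelson resolution of $Y$ is an iterated $\mathbb P^1$-bundle with sections, built from these fibrations. By induction along it, the pullback of $\mathcal E$ is trivial. Hence $\mathcal E$ is trivial, and we take $M_0=H^0(\mathcal E)$.

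Now let $\Omega/E$ be the PV field of all non-growing factors, with group $G$. Let $\Omega_0/F$ be the PV field defining $E$, with $\Omega_0=E$ for a Π- or Σ-layer. The group of $\Omega_0/E$ is connected and solvable, so it has no nontrivial quotient in common with $G$. Thus the compositum $\Omega\Omega_0$ has constants $\mathbb K$ and has group $G$ over $\Omega_0$.

Because the modules descend, $\Omega\Omega_0$ is a PV field over $F$. Its group is connected and contains the adjoint group $G$ as a normal subgroup. It is therefore $G\times\operatorname{Gal}(\Omega_0/F)$. The fixed field of the second factor defines $X_0$, and the claims follow. ∎

**Lemma 4.8.** *Let $L_0=F_0(t)$ be a Π- or Σ-layer over a tower, and let $L_0\subseteq L_1\subseteq\dots\subseteq L_r=L$ be flag layers. One can compute:*

1. *flag layers $F_0\subseteq F_1\subseteq\dots\subseteq F_r$ with $F_j\subseteq L_j$, such that the variety of $F_j$ becomes over $L_{j-1}$ a product of simple factors of the variety of $L_j$;*
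2. *a chain of flag layers from $F_r(t)$ to $L$ in which every simple factor grows.*

*Proof.* Suppose this is done for $L_{j-1}$. Using Lemma 4.7, move each simple factor of $L_j/L_{j-1}$ down the chain until it grows or is defined over $F_{j-1}$. The factors of the second kind form $F_j$. Each factor of the first kind joins the flag layer lying directly on its field of definition, or belongs to a new top layer. The layers are only extended by scalars and multiplied by further factors, so growth is preserved. ∎

The next lemma says that growth is felt uniformly by all functions, however large their degree.

**Lemma 4.9.** *Suppose all simple factors of $X$ grow. For each rational $\varepsilon>0$, one can compute $k$ such that all $g\in E(X)$ satisfy*
$$\deg_Eg\le\varepsilon\max(\deg_Fg,\ \deg_F\sigma^kg).$$

*Proof.* Let $\pi:Z\to Y$ be a smooth projective model with generic fibre $X$. Let $\varphi$ be the birational map inducing $\sigma$. For a divisor $D$ on $Z$, put
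$$h(D)=D\cdot H^{\dim X}\cdot(\pi^*H_Y)^{\dim Y-1}.$$
Let $\Theta$ run over the prime divisors contracted by $\varphi^k$. They are vertical, and $h(\Theta)=0$ unless $\pi(\Theta)$ is a divisor. Put
$$w_\Theta=\operatorname{ord}_\Theta\circ\,\sigma^k,\qquad \mu_k(D)=\sum_\Theta w_\Theta(D)h(\Theta),\qquad \alpha(k)=\sum_\Theta\mathsf A(w_\Theta)h(\Theta).$$
If $D$ is horizontal with strict transform $D_k$, then
$$\mu_k(D)=h\big((\varphi^k)^*D\big)-h(D_k).\tag{2}$$

*Step 1: growth of divisor classes.* The space $\operatorname{Pic}(Z)_{\mathbb Q}$ is spanned by vertical divisors and by classes $\mathcal L_j$ that restrict on $X$ to multiples $\omega_j$ of the fundamental weights. A vertical prime divisor is dominated by a pullback from $Y$. So the value of $h\circ(\varphi^k)^*$ on it is bounded independently of $k$.

Choose $Z$ so that a basis of $R_{\omega_j}$ generates $\mathcal L_j$. Then $(\varphi^k)^*\mathcal L_j$ is the class of the linear system spanned by the images of this basis under $\sigma^k$. Hence $h((\varphi^k)^*\mathcal L_j)$ is, up to $O(1)$, a positive multiple of the degree of the matrix of $\sigma^k$ on $R_{\omega_j}$. This degree is $O(k)$. It also grows at least linearly, because the module $M$ of the corresponding simple factor embeds in $\operatorname{End}R_{\omega_j}$.

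In particular $h((\varphi^k)^*K_Z)=O(k)$. We have $K_Z-(\varphi^k)^*K_Z\sim\sum(\mathsf A(w_\Theta)-1)\Theta$ and $\mathsf A(w_\Theta)\ge2$. Therefore $\alpha(k)=O(k)$.

*Step 2: bounded families.* Let $\mathcal M$ be very ample, with restriction to $X$ given by a character $\lambda$. We claim that $\mu_k(D')=o(k)$ uniformly for $D'\in|\mathcal M|$.

Only boundedly many $\Theta$ lie over periodic points of $Y$. For such $\Theta$ and $D'=\operatorname{div}s$, we have
$$w_\Theta(D')=\max_{0\ne s'\in H^0(\mathcal M)}\operatorname{ord}_\Theta(\sigma^ks/\sigma^ks').$$
By (D3), $\operatorname{ord}_\Theta$ defines a norm on $R_\lambda$ equivalent to a coordinate norm. The projection of $R_\lambda$ to the part of largest slope in its completion is injective, because $R_\lambda$ is irreducible. The norm of this projection takes finitely many values on the finite-dimensional $F$-space $H^0(\mathcal M)$. Hence $w_\Theta(D')=O(1)$.

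Every other relevant $w_\Theta$ has the form $w_j=\operatorname{ord}_{\Theta_0}\circ\,\sigma^j$ with $1\le j\le k$. Here $\Theta_0$ is one of the finitely many divisors contracted by $\varphi$, and $\pi(\Theta_0)$ is a non-periodic divisor. The weights $h(\Theta)$ are bounded.

Fix $\Theta_0$ and let $C_j$ be the centre of $w_j$. For large $j$, the map $\varphi$ is a local isomorphism at the generic point of $C_j$, so $\mathsf A(w_j)$ is bounded. By (D2), $w_j(D')$ is bounded, and it is zero unless $C_j\subseteq D'$. So it suffices to show that proper closed sets $W\subset Z$ of bounded degree contain only $o(k)$ of $C_1,\dots,C_k$, uniformly in $W$.

We use induction on the dimension of the generic fibre $W\cap X$. If this fibre is empty, then $\pi(W)$ contains boundedly many of the distinct divisors $\pi(C_j)$. Otherwise we may assume that $W$ is irreducible. Suppose it contains $\delta k$ of the centres. For some $1\le m\le2/\delta$, the number of $j$ with $C_j,C_{j+m}\subseteq W$ is then at least a fixed multiple of $\delta^2k$.

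All but boundedly many of these $C_j$ lie in the intersection of $W$ with its strict transform under $\varphi^{-m}$. This intersection has bounded degree. Its generic fibre has smaller dimension, since $W\cap X$ is not periodic. For large $k$ this contradicts the induction hypothesis, and the claim follows.

*Step 3: conclusion.* Suppose $g$ violates the inequality for a given $k$. Let $D$ be the horizontal part of its divisor of zeros, and put $N=\deg_Eg$. The class of $D$ on $X$ is a nonnegative combination of the $\omega_j$, of size comparable to $N$. By (2), (D1) and Step 1,
$$\mu_k(D)\ge N\,\big(d(k)-C/\varepsilon\big).$$
Here $C$ is a computable constant, and $d(k)$ is a computable function that grows at least linearly.

For a positive integer $\nu$, apply (D2) to $(\nu/N)D$, which has degree at most $\nu/\varepsilon$. We obtain $\mathcal M$, depending only on $\nu/\varepsilon$, and $D'\in|\mathcal M|$ with
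$$\mu_k(D')\ge\nu\,\big(d(k)-C/\varepsilon\big)-\alpha(k).\tag{3}$$
Fix $\nu$ large. The right side of (3) then grows linearly in $k$, so by Step 2 no such $D'$ exists for large $k$. For given $\nu$ and $k$, the existence of $D'$ is decidable by linear algebra. A search over the pairs $(\nu,k)$ therefore finds a suitable $k$. ∎

**Lemma 4.10.** *In the situation of Lemma 4.9, let $L$ be a tower over $E'=E(X)$ and let $A\in\mathrm{GL}_d(L)$. For each rational $\varepsilon>0$, one can compute $C$ such that all solutions of (1) over $L$ satisfy*
$$\deg_Ey\le\varepsilon\deg_Fy+C(\deg_{E'}y+1).$$

*Proof.* It suffices to bound $\deg_Ef$ for a quotient $f$ of two coordinates of $y$. Put $N=\deg_{E'}y+1$. Iterating (1) gives $\deg_F\sigma^kf\le\deg_Fy+O_k(1)$.

Fix a transcendence basis $\xi$ of $L/E'$. Let $Q\in E'[\xi,U]$ be irreducible with $Q(\xi,f)=0$. Its degree in $U$ is at most $[L:E'(\xi)]$, and its degree in $\xi$ is $O(N)$. Write $\deg_EQ$ and $\deg_FQ$ for the degrees of its coefficient vector. The height of a root is at most the height of the polynomial, so
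$$\deg_Ef=O(\deg_EQ+N).$$
We claim that
$$\deg_F\sigma^kQ\le C_0\deg_F\sigma^kf+O_k(N),\tag{4}$$
with $C_0$ independent of $k$.

Let $h_\xi$ be the absolute height on the algebraic closure of $E'(\xi)$, defined by the model of $E'/F$ with scalars extended to $F(\xi)$. Put $f'=\sigma^kf$ and $\xi'=\sigma^k\xi$. Let $Q'$ be the irreducible polynomial of $f'$ with respect to $\xi$. By Gauss's lemma,
$$\deg_F\sigma^kQ=(\deg_UQ)\,h_{\xi'}(f'),\qquad \deg_FQ'=(\deg_UQ')\,h_\xi(f')=O(\deg_Ff').$$
Since $f'$ is a root of $Q'(\xi,U)$, we also have
$$h_{\xi'}(f')\le\deg_FQ'+(\deg_\xi Q')\,h_{\xi'}(1,\xi)=\deg_FQ'+O_k(N).$$
This proves (4).

Let $g$ be a quotient of two general $\mathbb K$-linear combinations of the coefficients of $Q$. Then $\deg_Eg=\deg_EQ$, and $\deg_F\sigma^ig\le\deg_F\sigma^iQ$ for all $i$. Apply Lemma 4.9 to $g$ with a sufficiently small multiple of $\varepsilon$, and use (4) for $0$ and for $k$. ∎

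### 4.4 A Degree Bound at the Periodic Points

Lemma 4.10 shifts the problem to lower layers. We now prove an estimate in the opposite direction for a Π- or Σ-layer. First we normalize the solutions.

Let $K\subseteq L$ be two stages of a tower, and let $A\in\mathrm{GL}_d(L)$. Let $Z$ be the model of $L/K$, and let $\varphi$ be its birational map inducing $\sigma$. For a solution $y$ of (1) over $L$, put $N=\deg_Ky+1$. The implied constants below are computable and independent of $y$. Rescaling $y$ changes $c$ by a shift quotient.

**Lemma 4.11.** *One can compute a divisor $S$ on $Z$ and $f_1,\dots,f_l\in L^*$ with the following property. Every solution of (1) can be rescaled so that $\operatorname{div}y$ is supported on $S$ with coefficients $O(N)$, and so that*
$$c=c_0\prod f_j^{e_j},\qquad c_0\in K^*,\quad e_j=O(N).$$

*Proof.* The variety $Z$ is birational to an iterated fibration in projective lines and flag varieties. So $\operatorname{Pic}Z$ is generated by finitely many prime divisors, which can be read off from the fibrations. By (D1), we can rescale $y$ so that $\operatorname{div}y$ is a combination of these with coefficients $O(N)$. Then the $y_i$, and hence $c$, have degree $O(N)$.

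Let $S$ consist of the generators, their preimages under $\varphi$, the divisors contracted by $\varphi$, and the poles of $A^{\pm1}$. Outside $S$, the divisors of $\sigma y$ and $Ay$ vanish, and so does that of $c$. Take for the $f_j$ a basis, modulo $K^*$, of the functions with divisor supported on $S$. ∎

Now let $K=F(t)$ be a Π- or Σ-layer. For each closed point $a$ of $\mathbb P^1$, fix a divisorial valuation $v_a$ of $L$ extending $\operatorname{ord}_a$. For almost all $a$, we take the valuation of the fibre of a fixed model. Rescale $y$ by an element of $K^*$ so that $0\le v_a(y)<1$ for all $a\ne\infty$.

Outside a fixed finite set of points, (1) now gives $\operatorname{ord}_ac_0=0$. At the remaining points $a\ne\infty$, (D3) gives $\operatorname{ord}_ac_0=O(N)$. After adding finitely many polynomials in $t$ to the list of the $f_j$, we have
$$c=c_1\prod f_j^{e_j},\qquad c_1\in F^*,\quad e_j=O(N).\tag{5}$$
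Applying (D3) to all components of the special fibres also gives
$$\deg_Fy=O\big(N+|v_\infty(y)|\big).\tag{6}$$

To bound $v_\infty(y)$, we expand $y$ near a formal solution. A *coefficient field* is a difference field $\kappa\supseteq F$ with constants $\mathbb K$, together with two further items.

- The first is an element $\tau\ne0$ satisfying the same recurrence as $t$.
- The second is a derivation $\partial$ from $\kappa$ to a difference field extension. It commutes with $\sigma$ and vanishes on $F$. It satisfies $\partial\tau=\tau$ in the Π case and $\partial\tau=1$ in the Σ case.

We regard $t$ as transcendental over $\kappa$. The element $u=t/\tau$, respectively $u=t-\tau$, is fixed by $\sigma$. We put $\varpi=1/u$ at the periodic point $\infty$, and $\varpi=u$ at the periodic point $0$ of a Π-layer.

On a Laurent series field $\widehat K$ over $\kappa$ in a root of $\varpi$, the map $\sigma$ acts on the coefficients. We extend $\partial$ by $\partial t=0$, so that $\partial u=-u$, respectively $\partial u=-1$. Its kernel $\mathfrak K$ is a complete difference field containing $K$. The symbol $o$ stands for elements, power series or matrices of Gauss norm at most $|\varpi|^2$.

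In the Σ case, write a nonzero series as
$$g=g_0u^m\exp\Big(\sum_{\rho>0}g_\rho u^{-\rho}\Big),$$
and put $\ell(g)=g_1$. Then $\ell:\widehat K^*\to\kappa$ is a homomorphism commuting with $\sigma$.

**Definition 4.12.** A *chart* at a periodic point is a polydisc in $Z\otimes\mathfrak K$ with coordinates $s=(s_i)$, together with $T\in\mathrm{GL}_d(\mathfrak K)$ and *multipliers* $\chi_i,\beta_i,\gamma_j\in\mathfrak K^*$, satisfying three conditions.

- **(C1)** The polydisc misses $S$. It contains the sets $\{|s_i|\le|\varpi|^{-1}\}$ and $\{|\chi_is_i|\le1\}$.
- **(C2)** The map $\varphi$ sends $\{|\chi_is_i|\le1\}$ into the $\sigma$-conjugate polydisc. After the substitution $s_i\mapsto s_i/\chi_i$, it is given by $s+o$.
- **(C3)** We have $\sigma(T)^{-1}AT=\operatorname{diag}(\beta)(1+o)$ and $f_j=\gamma_j(1+o)$.

A *certificate* consists of a power of $\sigma$, a coefficient field that is a tower, and a chart given by algebraic data at each periodic point. It also contains an element $\eta_g\in\kappa$ for each multiplier $g$. In the Σ case we require $\Delta\eta_g=\ell(g)$. In the Π case we require $\sigma\eta_g/\eta_g=\operatorname{lc}(g)^q$, where $\operatorname{lc}$ is the leading coefficient and $q\ge1$ is the same for all $g$.

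All conditions, as well as $S$ and the $f_j$, refer to the chosen power of $\sigma$ and the corresponding iterate of (1). A polydisc is specified by étale coordinates on $Z$ and an approximation of one branch. Conditions (C1)–(C3) are then first-order statements over an algebraically closed valued field, and so they are decidable [24]. Hence a certificate can be checked once its coefficient field is known to be a tower.

**Lemma 4.13.** *From a certificate one can compute $C$ such that all solutions of (1) satisfy $\deg_Fy\le C(\deg_Ky+1)$.*

*Proof.* Normalize $y$ as above, and expand $z=T^{-1}y$ in one of the charts. By (C1), the series converges on the polydisc. Let $\zeta\in\mathfrak K$ be a coefficient of largest absolute value, say that of $s^e$ in $z_i$.

The Gauss norms of radii $1$ and $|\varpi|^{-1}$ restrict to divisorial valuations of $L$. Comparing them by (D3) gives $|e|=O(N)$. By (D3) again, the valuation of $\zeta$ is $v_a(y)+O(N)$, where $a$ is the periodic point in question.

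By (5) and (C3),
$$\sigma z=c_1\prod_j\gamma_j^{e_j}\cdot\operatorname{diag}(\beta)(1+o)\,z .$$
Substitute $s_i/\chi_i$ for $s_i$, and compare the coefficients of $s^e$ in the $i$-th coordinate. By (C2), the left side gives $\sigma(\zeta)(1+o)$. The right side gives $\chi^{-e}c_1\prod\gamma_j^{e_j}\beta_i\zeta(1+o)$. Thus
$$\frac{\sigma\zeta}{\zeta}=c_1\prod_g g^{e_g}\,(1+o),\qquad e_g=O(N),\tag{7}$$
where $g$ runs over the multipliers.

Let $\zeta_0u^m$ be the leading term of $\zeta$ for the chart at $\infty$. By (6), it suffices to show $m=O(N)$.

In the Σ case, (7) gives $\Delta\ell(\zeta)=\sum e_g\Delta\eta_g$. So $\ell(\zeta)-\sum e_g\eta_g$ lies in $\mathbb K$. The coefficient of $u^{-1}$ in $\partial\zeta/\zeta=0$ gives $m=\partial\ell(\zeta)$. Hence
$$m=\sum e_g\,\partial\eta_g .$$

In the Π case, let $\zeta_0'u^{m'}$ be the leading term obtained from the chart at $0$. Our normalization gives $m'=O(N)$. Since the coefficients lie in the kernel of $\partial$, we have $m=\partial\zeta_0/\zeta_0$ and $m'=\partial\zeta_0'/\zeta_0'$. Divide the leading coefficients of the two instances of (7), so that $c_1$ cancels. It follows that $(\zeta_0/\zeta_0')^q$ is a constant times $\prod\eta_g^{\pm e_g}$. Hence
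$$q(m-m')=\sum\pm e_g\,\partial\eta_g/\eta_g .$$

In both cases, a rational number is written as a combination of fixed elements with integer coefficients $O(N)$. Applying a $\mathbb Q$-linear form that maps $1$ to $1$ gives $m=O(N)$. ∎

**Lemma 4.14.** *In the situation of Lemma 4.8, let $r\ge1$, $F=F_r$ and $A\in\mathrm{GL}_d(L)$. Then a certificate exists. Its coefficient field can be chosen to consist of a finite extension of $F_0$ followed by $r+1$ stages, each of which is a flag layer followed by Π- and Σ-layers.*

*Proof.* We start with coefficient fields over $F_0$, and we replace $\sigma$ by a power whenever a PV field requires it. Call $\kappa$ *closed* if $\Delta\kappa=\kappa$ and $\partial\kappa\subseteq\kappa$.

*Step 1: extending $\partial$.* Adjoin Σ-layers to $F_0(\tau)$ until $\Delta$ is surjective. On each new generator $s$, define $\partial s$ as a solution of $\Delta(\partial s)=\partial(\Delta s)$. This gives a closed coefficient field.

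Any PV field $\Omega$ over a closed $\kappa$ can be closed in the same way, once $\partial$ is defined on $\Omega$. To define it, first extend $\partial$ arbitrarily. Then $\sigma\partial\sigma^{-1}-\partial$ is a $\kappa$-derivation. So it equals $\sum b_i\partial_i$ for a basis $\partial_i$ of the Lie algebra of the Galois group. The $\partial_i$ commute with $\sigma$. Choose $\eta_i$ with $\Delta\eta_i=b_i$. Then $\partial-\sum\eta_i\partial_i$ commutes with $\sigma$.

*Step 2: fixed points.* Let $V$ be a module over $\mathfrak K$, and let $X\subseteq\mathbb P(V)$ be a nonempty invariant closed subvariety. We claim that $X$ has a $\sigma$-fixed $\mathfrak K$-point after one enlargement of $\kappa$ as in Step 1 and a further root of $\varpi$.

Decompose $V\otimes\widehat K$ into pure modules. On each of them, some $u^{-\rho}\sigma$ preserves a lattice. Adjoin to $\kappa$ a PV field for the reductions of these lattices, and close it. Since $\Delta$ is surjective, fixed bases of the reductions lift order by order. With $\mathcal C$ the field of series with coefficients in $\mathbb K$, we get
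$$V\otimes\widehat K=\bigoplus_\rho V_\rho\otimes_{\mathcal C}\widehat K,\qquad V_\rho=\{v:\sigma v=u^\rho v\}.$$

The homogeneous parts of the ideal of $X$ are submodules. So in this frame $X$ is defined over $\mathcal C$, and it is stable under the $\mathbb G_m$-action given by the grading. Being projective, it meets some $\mathbb P(V_\rho)$ in a nonempty set $X_\rho$.

Choose $x\in\kappa$ with $\Delta x=1$. The operator $\partial-\rho x\,\partial u/u$ maps $V_\rho$ to itself, and makes it a differential module over $\mathcal C$. It differs from $\partial$ by a scalar, so it preserves the ideal of $X_\rho$.

Over the algebraic closure of $\mathcal C$, differential Galois groups are connected and commutative by the Levelt–Turrittin theorem [23, Ch. 3]. By Borel's fixed point theorem, $X_\rho$ contains a point whose line is stable under this operator. That line is stable under $\sigma$ and $\partial$, so it is a $\sigma$-fixed $\mathfrak K$-point.

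If $V$ and $X$ are defined over $\kappa\cap\ker\partial$, the same argument gives a fixed point over that field. In this case $\partial$ acts as a linear map on the $\mathbb K$-space of solutions. Finitely many pairs $(V,X)$ can be treated with a single PV field.

*Step 3: embedding $L$.* Suppose that $F_{j-1}$ is embedded in $\kappa\cap\ker\partial$. Suppose also that, at each periodic point, this embedding extends to an embedding of $L_{j-1}$ in $\mathfrak K$. Apply Step 2 to the variety of $F_j$ and, at each periodic point, to the remaining simple factors of $L_j/L_{j-1}$.

A fixed point of a flag layer is generic, because its closure is invariant. So we obtain the same embeddings for $j$. After $r$ rounds, we have at each periodic point a fixed point $p\in Z(\mathfrak K)$ that is generic over $K$.

For the first round, take the pure decompositions and the lattices over the completions of $F_0(t)$. After passing to a power of $\sigma$, the slopes are removed by integer powers of $t$. The reductions are then modules over $F_0$. Using $u$ in place of $t$ multiplies them at most by powers of $\tau$. So, up to the end of the first round, $\kappa$ is generated by a PV field over $F_0$ itself and by successive solutions of first-order equations.

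*Step 4: the charts.* Since $p$ is generic, it lies outside $S$, and $\varphi$ is a local isomorphism at $p$. In round $r+1$, apply Step 2 to the full flag varieties of the cotangent space at $p$ and of the module given by $A(p)$. Both modules become triangular over $\mathfrak K$, with diagonal entries $\chi_i$ and $\beta_i$. Put $\gamma_j=f_j(p)$.

Scaling the basis vectors by powers of $t$ makes the off-diagonal entries as small as we wish. It does not change the absolute values on the diagonal. Next, scale all local coordinates by one further power of $t$, so that the unit polydisc becomes a small neighbourhood of $p$. This makes the nonlinear terms of $\varphi$, and the nonconstant terms of $A$ and the $f_j$, as small as we wish. Thus (C1)–(C3) hold.

These conditions survive small perturbations. We may therefore truncate all series, expanding in $t$ in the Σ case and in $u$ in the Π case. Such truncations stay in $\ker\partial$.

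In the Σ case, the $\eta_g$ exist because $\kappa$ is closed. In the Π case, choose $q$ so that the $\operatorname{lc}(g)^q$ generate a torsion-free group modulo shift quotients. Adjoin Π-layers for a basis of this group, and extend $\partial$ by Step 1.

Only finitely many elements of $\kappa$ are now involved. By Lemma 4.3 and the last paragraph of Step 3, they lie in a tower of the stated form. ∎

### 4.5 Detecting Towers

**Proposition 4.15.** *There is an algorithm that solves (Rat) and (Hyp) in every given tower. The set of all towers can be enumerated.*

*Proof.* We give a recursive algorithm and prove termination by induction on the type. By Lemma 4.5, it suffices to solve (Hyp) in a tower $L$ whose top layer is a flag layer. Flag layers over $\mathbb K$ are trivial, since Galois groups over $\mathbb K$ are commutative. So we may assume that $L$ has a last Π- or Σ-layer $F_0(t)$, followed by $r\ge1$ flag layers.

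Apply Lemma 4.8 and put $F=F_r$. The type of $F$ is smaller than that of $L$, because the first of these $r$ flag layers is now preceded by one layer fewer. For the same reason, the coefficient field of Lemma 4.14 has smaller type than $L$ once its last stage is removed.

By induction and Lemma 4.6, we can enumerate all towers of smaller type, together with their extensions by one more stage. A search therefore finds a certificate.

Let
$$F=E_0\subset E_1=F(t)\subseteq E_2\subseteq\dots\subseteq E_m=L$$
be the chain from Lemma 4.8. For a solution $y$ of (1), put $N_j=\deg_{E_j}y$, so that $N_m=0$. Lemmas 4.13 and 4.10 give
$$N_0\le C_0(N_1+1),\qquad N_j\le\varepsilon N_{j-1}+C_\varepsilon(N_{j+1}+1)\quad(1\le j<m).$$
Suppose $N_{j-1}\le C_{j-1}(N_j+1)$. Taking $\varepsilon=1/(2C_{j-1})$ gives $N_j\le C_j(N_{j+1}+1)$ with a computable $C_j$. Since $N_m=0$, we obtain a computable bound for every $N_j$, and in particular for $\deg_Fy$.

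Now apply Lemma 4.11 to $L/F$. After rescaling, $y$ lies in a computable finite-dimensional $F$-space. Moreover $c=c_0f$, with $c_0\in F^*$ and $f$ in a computable finite set. For each $f$, equation (1) is a rectangular system over $F$. By induction, (Hyp) in $F$ gives the candidates for $c_0$.

The last claim follows from Lemma 4.6. ∎

### 4.6 The Ideal of Algebraic Relations

**Theorem 4.16.** *There is an algorithm that, given a regular triangular linear loop with coefficients and initial values in $\mathbb K$, computes a basis of its invariant ideal.*

*Proof.* Replace each block $v_i$ by a matrix variable $\Phi_i$, initially the identity, with the assignment
$$\Phi_i:=\begin{pmatrix}A_i&b_i\\0&1\end{pmatrix}\Phi_i .$$
Here the $v_j$ are expressed through $(v_j,1)^{\mathsf T}=\Phi_j\,(v_j(0),1)^{\mathsf T}$. By elimination, it suffices to compute the Zariski closure of the states $p_0,p_1,\dots$ of this loop in $\mathbb A^1\times\prod_i\mathrm{GL}$.

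Let $\varphi$ be the loop body. It is an open immersion on the set where all denominators and determinants are nonzero, since it can be inverted block by block. By regularity, each $\varphi^m$ is an open immersion on a computable open set $U_m$ containing the whole run.

Call $(m,W)$ *admissible* if $W$ is an irreducible closed set with $p_0\in W$ and $\varphi^m(W\cap U_m)\subseteq W$. This condition is decidable. For an admissible pair, $W$ contains all $p_{mk}$, and $\sigma=(\varphi^m)^*$ is an automorphism of $\mathbb K(W)$. Let $K_i\subseteq\mathbb K(W)$ be generated by $n,\Phi_1,\dots,\Phi_i$. If $\mathbb K(W)$ has constants $\mathbb K$, then $K_0=\mathbb K(n)$ is a Σ-layer and each $K_i$ is a PV field over $K_{i-1}$.

*Claim 1: there is an admissible pair for which $\mathbb K(W)$ is a tower.* Choose $a$ and $m$ so that the closure of $\{p_{a+mk}:k\ge0\}$ is minimal. Then $\varphi^m$ permutes the components of this closure, so one component contains a subprogression. By minimality, the closure is irreducible. Since $\varphi^a$ is an open immersion near the run, the closure $W$ of $\{p_{mk}\}$ is irreducible too.

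Let $f\in\mathbb K(W)$ be fixed by $\sigma$. It is defined at some $p_{mk}$. The map $\varphi^m$ is a local isomorphism of $W$ at all these points, so $f$ is defined at all of them and takes the same value there. Hence $f\in\mathbb K$. By Lemma 4.3, $\mathbb K(W)$ is a tower.

*Claim 2: if $(m,W)$ is admissible and $\mathbb K(W)$ is a tower, then the $p_{mk}$ are dense in $W$.* Suppose density holds for the projection to $n,\Phi_1,\dots,\Phi_{i-1}$. The polynomials in $n,\Phi_1,\dots,\Phi_i$ that vanish at all $p_{mk}$ then generate a proper $\sigma$-ideal of $K_{i-1}[\Phi_i,1/\det\Phi_i]\subseteq K_i$. Since $K_i$ is a PV field, this ideal is zero. So density holds for the next projection, and the claim follows by induction.

The algorithm enumerates admissible pairs, towers (Proposition 4.15), and candidate isomorphisms of difference fields between them. By Claim 1 it finds a match. By Claim 2, the closure of the run is the union of the closures of $\varphi^j(W\cap U_m)$ for $0\le j<m$. Its ideal is computed with Gröbner bases. ∎

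**Remark.** Regularity is an assumption on the input, and the algorithm does not check it. The reason is the reduction of [21]. Given a loop that computes a C-finite or holonomic sequence $f$, add the assignment $z:=fz$ with $z(0)=1$. Then $f$ has a zero exactly when the invariant ideal contains $z\,p(n)$ for some nonzero polynomial $p$, and this can be read off from a basis. So an algorithm for all triangular linear loops would decide the Skolem problem, even for holonomic sequences.

## 5 Conclusion and Future Work

We have shown that all polynomial invariants of a regular single-path loop are computable when its variables satisfy linear recurrences nested to any depth. The closed forms of [14] are replaced by towers of difference fields. Their recognition rests on the two degree estimates of Lemmas 4.10 and 4.13.

The algorithm uses unbounded searches and a recursion over a lexicographic order. Explicit degree bounds would be a first step towards an implementation. We also leave open which multi-path loops with such assignments can be treated, and whether a variable may depend non-linearly on itself.
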